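# Half a nat per measurement: greedy recovery under arbitrary support models with different Gaussian measurement matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $L\le n$ sensors takes $m_\ell$ noiseless Gaussian measurements of its own $K_\ell$-sparse vector in $\mathbb R^n$. The supports are related through an arbitrary model, and $m_\ell\gg K_\ell\log\log n+\log n\log 2L$. We give a variant of simultaneous orthogonal matching pursuit that uses a maximum-weight oracle for the model. It recovers any fixed signals with high probability if every subset of sensors takes $2+\epsilon$ measurements per nat of the conditional code length of its supports. The nonzero values are unrestricted. For fixed $L$ we prove a matching converse for every support distribution. It holds for worst-case values and for all decoders that read $o(m_\ell)$ columns and compute a limited number of finite-precision correlations. For overlapping supports and for slowly changing supports, the algorithm runs in polynomial time.

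*Keywords:* Compressed sensing; Simultaneous orthogonal matching pursuit; Multiple measurement vectors; Structured sparsity; Slepian–Wolf region

## 1. Introduction

In the multiple measurement vectors problem with different matrices, sparse vectors $\mathbf x_\ell\in\mathbb R^n$ with related supports are to be found from

$$\mathbf y_\ell=\mathbf A_\ell\mathbf x_\ell,\qquad \mathbf A_\ell\in\mathbb R^{m_\ell\times n},\qquad \ell=1,\dots,L.\tag{1}$$

A standard method is simultaneous orthogonal matching pursuit (SOMP) [1]. Li, Ma and Fu [2] proved that SOMP finds a support union of size $K$ if every $\mathbf A_\ell$ has restricted isometry constant $\delta_{K+1}<1/\sqrt{LK+1}$. Under this condition each sensor could already recover its signal alone. It therefore leaves open how many measurements joint recovery saves, and which sensors can save them.

Baron et al. [3] posed this question by analogy with the Slepian–Wolf theorem [4], and measurement regions without computational constraints appear in [3,5]. Haghighatshoar [6] obtained a region for memoryless, linearly correlated sources, using spatially coupled matrices and $m_\ell$ proportional to $n$. Heckel and Bölcskei [7] treated a common support with random coefficients. Ramesh et al. [8] and Wang et al. [9] gave Gaussian measurement bounds that depend on the nonzero values. Jalali et al. [10] analyzed a convex program for two $s$-sparse signals sharing a fraction $\alpha$ of their supports, with nearly equal magnitudes on the shared part. Its threshold is $(2-\alpha)s\log(n-(2-\alpha)s)$ measurements per signal.

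For one signal, Tropp and Gilbert [11] and Fletcher and Rangan [12] analyzed orthogonal matching pursuit (OMP), the latter reaching $(2+\epsilon)K\log(n-K)$ measurements. If the support lies in a family $\mathcal M$, model-based methods use a projection oracle and a number of measurements governed, up to constant factors, by $K+\log|\mathcal M|$ [13,14]. Huang et al. [15] expressed such bounds through code lengths. Rao et al. [16] gave explicit constants for group models. We know of no earlier result that determines the leading constant for an arbitrary support model, even for $L=1$.

In this paper the supports $\Gamma=(\Gamma_1,\dots,\Gamma_L)$ may have any joint distribution $q$. For independent Gaussian matrices, and under the size condition (3) below, the decisive inequalities are

$$\sum_{\ell\in J}m_\ell\ \ge\ 2\log\frac1{q(\Gamma_J\mid\Gamma_{J^c})}\qquad\text{for every nonempty set } J \text{ of sensors}.\tag{2}$$

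If (2) holds with $2+\epsilon$ in place of $2$, a variant of SOMP with an oracle for the model succeeds with high probability, for any fixed nonzero values and any $L\le n$ (Theorem 1). If $L$ is fixed and (2) fails with $2-\epsilon$, suitable values defeat every *pursuit decoder*, a class defined in Section 2 (Theorem 2). In this sense a measurement is worth half a nat of support information.

Section 2 gives the model and the algorithm. Section 3 states the lemmas, the theorems and three applications. Section 4 concludes, and Section 5 proves the lemmas.

We use the following notation. Let $\Omega=\{1,\dots,n\}$ and $\Pi=\{1,\dots,L\}$. A *position* is a pair $j=(i,\ell)\in\Omega\times\Pi$, and a *pattern* is a set of positions. For a pattern $F$, we write $F_\ell\subseteq\Omega$ for its part at sensor $\ell$, and $F_J$ for its part at the sensors $J\subseteq\Pi$. An ensemble $\mathbf x=\{\mathbf x_\ell\}$ is viewed as a vector indexed by positions. The vector $\mathbf x_F$ is obtained by setting its entries outside $F$ to zero. Put $m_J=\sum_{\ell\in J}m_\ell$, and define $K_J$ likewise. A prime denotes transposition, norms are Euclidean, and logarithms are natural. Limits are taken as $n\to\infty$.

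## 2. Problem formulation

All entries of the matrices in (1) are independent $N(0,1)$ variables. The signals do not depend on the matrices. Their pattern is $\Gamma=\{j:\mathbf x(j)\ne0\}$, with $|\Gamma_\ell|\le K_\ell$. Throughout, $\epsilon\in(0,1)$ is fixed, $L\le n$, and

$$\mu:=\max_{\ell\in\Pi}\frac{K_\ell\log\log n+\log n\,\log 2L}{m_\ell}\longrightarrow0.\tag{3}$$

Prior knowledge is described by a *code*. For every nonempty $J\subseteq\Pi$ and every pattern $G$ on $J^c$, it assigns lengths $c_J(F\mid G)\in[0,\infty]$ to the patterns $F$ on $J$, subject to

$$\sum_F e^{-c_J(F\mid G)}\le1.\tag{4}$$

Any distribution $q$ gives the code $c_J(F\mid G)=-\log q(F\mid G)$.

---

**Algorithm 1** Model-guided SOMP.

**Input:** $\{\mathbf y_\ell\}$, $\{\mathbf A_\ell\}$, a code, $\epsilon$, and a precision $\tau\in[0,1/\log n]$.

**Initialization:** $\eta=\epsilon/12$, $\lambda=8\log\log n$, $\Lambda=\emptyset$. At each sensor, put $\lceil\eta m_\ell\rceil$ rows in block $b=2$ and the other rows in block $b=1$.

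**Repeat:**

- *Update step.* Let $\mathbf r^{(b)}_\ell$ be the residual of the least-squares fit of $\mathbf y_\ell^{(b)}$ by the columns $\Lambda_\ell$ of $\mathbf A_\ell^{(b)}$. Let $\hat{\mathbf x}_\ell$ be the coefficient vector from block 1. Put $J=\{\ell:\mathbf r_\ell^{(1)}\ne\mathbf 0\}$, and stop if $J=\emptyset$. Let $G$ be the pattern of $\{\hat{\mathbf x}_\ell\}_{\ell\notin J}$.
- *Match step.* For $\ell\in J$ and $b=1,2$, put
$$\mathbf z^{(b)}_\ell=\frac{(\mathbf A_\ell^{(b)})'\mathbf r_\ell^{(b)}/\|\mathbf r_\ell^{(b)}\|+\tau\mathbf g}{\sqrt{1+\tau^2}},$$
where $\mathbf g$ is a fresh standard Gaussian vector. Set the entries in $\Lambda_\ell$ to zero. Recompute these vectors only when $\Lambda_\ell$ has changed.
- *List step.* Among patterns on $J$, with a fixed rule for ties, find $F$ maximizing
$$\Phi(F)=\tfrac{1-\eta}{2}\|\mathbf z^{(1)}_F\|^2-\lambda|F|-c_J(F\mid G).\tag{5}$$
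Obtain $F^*$ by deleting every part $F_\ell$ with $|F_\ell|>m_\ell$.
- *Identification step.* Put $w(j)=\max\{\mathbf z^{(2)}(j)^2-\lambda,0\}$ for $j\in F^*$, and $w(j)=0$ otherwise. Draw one position $j$ with probability proportional to $w(j)$.
- *Merge step.* $\Lambda\leftarrow\Lambda\cup\{j\}$.

**Output:** $\{\hat{\mathbf x}_\ell\}$. Report failure if a step is undefined.

---

The maximization (5) is the oracle call. All other steps take polynomially many arithmetic operations. One may take $\tau=0$. Positive values are allowed so that the algorithm belongs to the following class.

**Definition.** A *pursuit decoder* knows the vectors $\mathbf y_\ell$ and has unlimited computation and randomness. It accesses each $\mathbf A_\ell$ adaptively through two operations:

1. It reads a column exactly, at most $o(m_\ell)$ times.
2. It chooses a unit vector $\mathbf r$ and receives $\mathbf A_\ell'\mathbf r+\tau\mathbf g$, with $\mathbf g$ a fresh standard Gaussian vector. It makes at most $k_\ell$ such *match queries*, where $\tau=\tau_n>0$ and $k_\ell\log(1+\tau^{-2})=o(m_\ell)$.

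These budgets hold on every input.

For example, if $m_\ell$ is of order $K\log n$, the decoder may make $O(K)$ match queries at precision $n^{-o(1)}$. OMP and SOMP are pursuit decoders when run within such limits. A converse needs some restriction on the decoder, because exhaustive search on exact data succeeds with $K_\ell+1$ measurements [3].

## 3. Entropy analysis of model-guided SOMP

### 3.1. Preliminary

Put $\gamma=\max\{\sqrt\mu,1/\log n\}$ and $f_\ell=\gamma m_\ell/\log n$. For large $n$, (3) gives $f_\ell\ge\mu^{-1/2}\log 2L$, and

$$\gamma\to0,\qquad K_\ell\log\log n\le\gamma m_\ell,\qquad f_\ell\ge\frac{m_\ell}{\log^2n},\qquad\sum_\ell e^{-f_\ell/2}\to0.\tag{6}$$

Call a state $\Lambda$ *admissible* if $|\Lambda_\ell\setminus\Gamma_\ell|\le f_\ell$ for all $\ell$. In such a state, the columns $\Lambda_\ell\cup\Gamma_\ell$ of each block are almost surely linearly independent. Hence

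$$J=J(\Lambda)=\{\ell:\Gamma_\ell\not\subseteq\Lambda_\ell\},\qquad \hat{\mathbf x}_\ell=\mathbf x_\ell\ \ (\ell\notin J),\qquad G=\Gamma_{J^c}.\tag{7}$$

For the analysis, draw in advance one noise vector for each triple $(\ell,b,\Lambda_\ell)$. Then $\mathbf z^{(b)}$, $F^*$ and $w$ are defined in every admissible state with $J\neq\emptyset$, whether or not the algorithm visits it.

**Lemma 1.** *Let $\mathbf A$ be an $m\times n$ standard Gaussian matrix. Fix $\mathbf x\in\mathbb R^n$ and $\Lambda\subset\Omega$ with $d=m-|\Lambda|\ge1$ and $\mathbf x_{\Lambda^c}\ne\mathbf 0$. Put $\mathbf u=\mathbf x_{\Lambda^c}/\|\mathbf x_{\Lambda^c}\|$, and let $\mathbf r$ be the residual of $\mathbf A\mathbf x$ after fitting the columns $\Lambda$. On the coordinates outside $\Lambda$, the vector $\mathbf A'\mathbf r/\|\mathbf r\|$ is distributed as*

$$\xi\mathbf u+(\mathbf I-\mathbf u\mathbf u')\mathbf g,$$

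*where $\xi\ge0$, $\xi^2\sim\chi^2_d$, and $\mathbf g$ is an independent standard Gaussian vector.*

**Lemma 2.** *Suppose that*

$$m_J\ge(2+\epsilon)\,c_J(\Gamma_J\mid\Gamma_{J^c})\qquad\text{for all nonempty }J\subseteq\Pi.\tag{8}$$

*With probability $1-o(1)$, every admissible state with $J\ne\emptyset$ satisfies*

$$\sum_{j\in\Gamma}w(j)\ge\eta^2m_J.\tag{9}$$

Call a state *live* if it is admissible, has $J\ne\emptyset$, and satisfies (9).

**Lemma 3.** *Fix $\ell$ and let $n$ be large. The probability that Algorithm 1 reaches a state with $|\Lambda_\ell\setminus\Gamma_\ell|>f_\ell$, all earlier states being live, is at most $e^{-f_\ell/2}$.*

For the next two lemmas, $L$ is fixed and $q$ is any distribution on patterns with $|\Gamma_\ell|\le K_\ell$. Put

$$h_J(\Gamma)=-\log q(\Gamma_J\mid\Gamma_{J^c}),\qquad \mathcal R_t=\{\Gamma:\ m_J\ge t\,h_J(\Gamma)\text{ for all }J\subseteq\Pi\},$$

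and let $\kappa=\epsilon/(4L)$. Given $\emptyset\ne I\subseteq J\subseteq\Pi$ and a pattern $W$ on $I$, let $q_W$ be the conditional probability, given $\Gamma_{I^c}$, that the random pattern contains $W$. An ensemble $\mathbf x\ge0$ with pattern $\Gamma$ is *$(I,J)$-hard* if it has two properties.

**(H1)** The entries on $\Gamma_{I^c}$ equal $1$. For $\ell\in I$, the numbers $\mathbf x_\ell(i)^2$ are integers of size $o(m_\ell)$ whose sum is $m_\ell$.

**(H2)** For every $W\subseteq\Gamma_I$,

$$q_W\le\exp\Big(-\tfrac12\|\mathbf x_W\|^2-\kappa m_J\,\alpha(W)+o(m_J)\Big),\qquad \alpha(W):=\sum_{\ell\in I}\frac{\|\mathbf x_{\ell,W_\ell}\|^2}{m_\ell}.$$

The $o(\cdot)$ terms are uniform in $\Gamma$ and $W$.

**Lemma 4.** *Apart from a set of $q$-probability $o(1)$, every $\Gamma\notin\mathcal R_{2-\epsilon}$ carries an $(I,J)$-hard ensemble for some $I$ and $J$.*

**Lemma 5.** *Fix $I\subseteq J$ and a pattern $G$ on $I^c$. Let $\mathcal C$ be a set of patterns with $\Gamma_{I^c}=G$, each equipped with an $(I,J)$-hard ensemble. Let $P_\Gamma$ denote probability when that ensemble is measured. For every pursuit decoder,*

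$$\sum_{\Gamma\in\mathcal C}q(\Gamma_I\mid G)\,P_\Gamma(\text{the decoder outputs }\Gamma)\le e^{-c\,m_J}$$

*for large $n$, uniformly in $G$ and $\mathcal C$. Here $c=c(\epsilon,L)>0$.*

Several ingredients have precedents. Independence of incorrect columns from the residual is the idea of [11]. Code-length penalties appear in [15], and lists that capture a fixed fraction of the energy appear in [14]. Screening on one part of the data and testing on another is used in [17]. Property (H2) is a weighted form of the spread condition of probabilistic combinatorics, and our truncated second moment is in the spirit of [18,19]. Lower bounds for adaptive matrix–vector queries were developed for other problems in [20].

### 3.2. Main results

**Theorem 1.** *Assume $L\le n$, (3) and (8). Algorithm 1 recovers every $\mathbf x_\ell$ exactly with probability $1-o(1)$, using at most $K_\ell+o(m_\ell/\log n)$ selections at sensor $\ell$. The error probability is uniform over codes, patterns and nonzero values.*

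*Proof.* By Lemmas 2 and 3 and (6), with probability $1-o(1)$ every admissible state with $J\ne\emptyset$ is live, and the event of Lemma 3 occurs for no $\ell$. The initial state is admissible. By induction, so is every state reached.

In a live state the weights are not all zero, and they vanish on $\Lambda$. So the algorithm selects a new position. It must therefore stop in an admissible state with $J=\emptyset$, where the output is correct by (7). Finally, $|\Lambda_\ell|\le K_\ell+f_\ell$. ∎

Take $\tau=1/\log n$, and abort if some sensor exceeds $K_\ell+f_\ell$ selections. By (6), Algorithm 1 is then a pursuit decoder. The next theorem shows that no member of this class achieves a smaller constant.

**Theorem 2.** *Let $L$ be fixed and assume (3). Let $q$ be any distribution on patterns with $|\Gamma_\ell|\le K_\ell$. One can assign to each $\Gamma$ an ensemble $\mathbf x(\Gamma)$ with that pattern so that the following holds. If $\Gamma\sim q$ and $\mathbf x(\Gamma)$ is measured, every pursuit decoder outputs $\Gamma$ with probability at most*

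$$q(\mathcal R_{2-\epsilon})+o(1).$$

*The decoder may know both $q$ and the assignment.*

*Proof.* Use the ensembles of Lemma 4 where they are available, and indicator vectors elsewhere. Group the hard patterns by $(I,J,\Gamma_{I^c})$. Apply Lemma 5, average over $\Gamma_{I^c}$, and sum over the at most $4^L$ pairs $(I,J)$. The hard patterns contribute $o(1)$ to the success probability. The other patterns have total probability at most $q(\mathcal R_{2-\epsilon})+o(1)$. ∎

**Remark 1.** By Theorem 1, success probability $q(\mathcal R_{2+\epsilon})-o(1)$ is attained for every assignment of values. Thus the two theorems match under the assumptions of Theorem 2. If each $h_J$ concentrates around its mean, the region is $m_J\ge2H(\Gamma_J\mid\Gamma_{J^c})$, which is the Slepian–Wolf region scaled by two. Without concentration, the statement parallels the coding theorem for general sources [21]. No independence, stationarity or symmetry of $q$ is needed.

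### 3.3. Applications

The first application determines the constant in model-based compressed sensing.

**Corollary 1.** *Let $L=1$. Let $\mathcal M$ be any family of supports of size at most $K$ such that $K\log\log n+\log n=o(\log|\mathcal M|)$. Suppose that $m/\log|\mathcal M|\to t\in(0,\infty)$.*

1. *If $t>2$, Algorithm 1 recovers any fixed signal whose support belongs to $\mathcal M$, with probability $1-o(1)$. The oracle finds a maximum-weight member of $\mathcal M$.*
2. *If $t<2$, there is a signal on each member of $\mathcal M$ such that every pursuit decoder fails with probability $1-o(1)$ on a uniformly chosen member.*

*Proof.* Apply both theorems to the uniform distribution on $\mathcal M$. ∎

The next application concerns the signal model of [2], where the supports lie in an unknown set of size $K$ and overlap arbitrarily.

**Corollary 2.** *Assume $L\le n$ and (3). Suppose that $K=|\bigcup_\ell\Gamma_\ell|$ and the sizes $K_\ell=|\Gamma_\ell|\ge1$ are known. Let $U_J$ count the indices that occur at some sensor in $J$ and at no sensor outside $J$. If*

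$$m_J\ge(2+\epsilon)\Big[\sum_{\ell\in J}K_\ell\log\frac K{K_\ell}+U_J\log\frac nK\Big]\qquad\text{for all }J,\tag{10}$$

*then any fixed such ensemble is recovered in polynomial time with probability $1-o(1)$.*

*Proof.* Call an index *old* if it occurs in $G$, and *new* otherwise. If there are more than $K$ old indices, let all lengths be infinite. Otherwise put $s=K_J/K$, let $U(F)$ count the new indices in $F$, and define

$$c_J(F\mid G)=\sum_{\ell\in J}|F_\ell|\log\frac K{K_\ell}+U(F)\Big(\log\frac nK+s\Big)+2K_J.$$

Apart from the factor $e^{-2K_J}$, the sum in (4) is a product over indices. An old index contributes $\prod_{\ell\in J}(1+K_\ell/K)\le e^s$. A new index contributes at most $1+(K/n)e^{-s}(e^s-1)\le1+Ks/n$. This proves (4).

The true code length exceeds the bracket in (10) by at most $3K_J=o(m_J)$. Hence Theorem 1 applies with $\epsilon/2$. The maximization (5) separates over indices and takes $O(nL)$ operations. ∎

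If index $i$ occurs at $d_i$ sensors, then (10) follows from

$$m_\ell\ge(2+\epsilon)\Big[K_\ell\log\frac K{K_\ell}+\log\frac nK\sum_{i\in\Gamma_\ell}\frac1{d_i}\Big]\qquad\text{for all }\ell.$$

Thus the sensors that see an index share the cost of locating it. The decoder does not need to know the $d_i$.

**Corollary 3.** *Assume $L\le n$ and (3) with $K_\ell=K$. Suppose that each support has at most $s$ indices outside each adjacent support, where $1\le s\le K$ are known. If*

$$m_\ell\ge(2+\epsilon)\Big[s\log\frac ns+\frac KL\log\frac nK\Big]\qquad\text{for all }\ell,$$

*then any fixed such ensemble is recovered in polynomial time with probability $1-o(1)$.*

*Proof.* If $J\ne\Pi$, give each $\ell\in J$ a parent $p(\ell)$, namely an adjacent sensor that is closer to $J^c$. If $J=\Pi$, put $p(\ell)=\ell-1$ and $F_0=\emptyset$. Let $s_\ell=s$, except that $s_1=K$ when $J=\Pi$. Put $F_\ell=G_\ell$ outside $J$, and let all lengths be infinite if some $|G_\ell|>K$. Otherwise define

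$$c_J(F\mid G)=\sum_{\ell\in J}\Big[|F_\ell\setminus F_{p(\ell)}|\log\frac n{s_\ell}+|F_\ell|\log2+2K\Big].$$

Each sensor in $J$ has at most one child. Evaluate (4) by summing over children first. The sum over $F_\ell$ gives a factor of at most $e^{-K}2^{|F_{p(\ell)}|}$. If $p(\ell)\in J$, this factor is absorbed by the parent's term $|F_{p(\ell)}|\log2$. Otherwise it is at most one. So (4) holds.

The true length is at most $\sum_{\ell\in J}s_\ell\log(n/s_\ell)+3K|J|$, so Theorem 1 applies with $\epsilon/2$. For each index, (5) is maximized by dynamic programming along the sensors. ∎

In particular, no sensor in the sequence has to supply a fully measured initial signal.

## 4. Conclusion

Under (3), a variant of SOMP with a model oracle attains twice the Slepian–Wolf region for every support model and up to $n$ sensors. For a fixed number of sensors and worst-case values, no pursuit decoder does better. The guarantees concern fixed signals and noiseless Gaussian measurements. We have not proved a converse for growing $L$, and we do not know whether the factor $\log\log n$ in (3) is necessary.

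## 5. Proofs

We use one standard estimate [22, Theorem 3.1.1]. There is an absolute constant $C\ge4$ such that, if $\xi\ge0$ and $\xi^2\sim\chi_d^2$, then

$$\mathbb E\exp\big((\xi-\sqrt d)^2/C\big)\le2.\tag{11}$$

### 5.1. Proof of Lemma 1

Condition on the columns $\Lambda$, and project the other columns onto the orthogonal complement of their span. In an orthonormal basis, the projected columns form a standard Gaussian matrix $\mathbf B$ with $d$ rows. The residual is a positive multiple of $\mathbf B\mathbf u$, and

$$\frac{\mathbf B'\mathbf B\mathbf u}{\|\mathbf B\mathbf u\|}=\|\mathbf B\mathbf u\|\,\mathbf u+(\mathbf I-\mathbf u\mathbf u')\mathbf B'\frac{\mathbf B\mathbf u}{\|\mathbf B\mathbf u\|}.$$

The claim follows because $\mathbf B\mathbf u$ and $\mathbf B(\mathbf I-\mathbf u\mathbf u')$ are independent. ∎

### 5.2. Proof of Lemma 2

At sensor $\ell$ there are at most $2^{K_\ell}(n+1)^{f_\ell}\le e^{2\gamma m_\ell}$ admissible sets $\Lambda_\ell$. By (6),

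$$\sum_{J\ne\emptyset}e^{-\gamma m_J}=\prod_\ell(1+e^{-\gamma m_\ell})-1\to0.$$

By (7), the weights depend on the state only through $(J,\Lambda_J)$. It therefore suffices to prove (9) for one such pair, with failure probability at most $3e^{-3\gamma m_J}$.

For $\ell\in J$, let $\mathbf u_\ell$ be the unit vector in the direction of $\mathbf x_{\ell,\Lambda_\ell^c}$, and put $\mathbf v_\ell=\sqrt{m_\ell}\,\mathbf u_\ell$. Then $\mathbf v$ is supported on $\Gamma_J\setminus\Lambda$, and $\|\mathbf v\|^2=m_J$.

*Correct positions.* Apply Lemma 1 in block $b$, with parameters $d_\ell$ and $\xi_\ell$. On $\Gamma_\ell\setminus\Lambda_\ell$,

$$\sqrt{1+\tau^2}\,\mathbf z^{(b)}_\ell-\sqrt{d_\ell}\,\mathbf u_\ell=(\xi_\ell-\sqrt{d_\ell})\mathbf u_\ell+(\mathbf I-\mathbf u_\ell\mathbf u_\ell')\mathbf g_\ell+\tau\tilde{\mathbf g}_\ell,$$

where the two Gaussian vectors have at most $K_\ell$ coordinates. Let

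$$\Sigma=\sum_{\ell\in J}\big[(\xi_\ell-\sqrt{d_\ell})^2+\|\mathbf g_\ell\|^2+\|\tilde{\mathbf g}_\ell\|^2\big].$$

By (11) and independence, $\mathbb Ee^{\Sigma/C}\le2^{|J|+2K_J}\le e^{3\gamma m_J}$. Hence $\Sigma\le6C\gamma m_J$ except with probability $e^{-3\gamma m_J}$. Moreover $\tau\to0$, and $d_\ell/m_\ell$ tends uniformly to $1-\eta$ in block 1 and to $\eta$ in block 2. Thus

$$\|\mathbf z^{(1)}_{\Gamma_J}-\sqrt{1-\eta}\,\mathbf v\|^2=o(m_J),\qquad\|\mathbf z^{(2)}_{\Gamma_J}-\sqrt\eta\,\mathbf v\|^2=o(m_J).\tag{12}$$

*Incorrect positions.* By Lemma 1, the entries of $\mathbf z^{(1)}$ outside $\Gamma\cup\Lambda$ are independent standard Gaussian variables. For each fixed $F$ and large $n$,

$$\mathbb E\exp\Big(\tfrac{1-\eta}2\|\mathbf z^{(1)}_{F\setminus\Gamma}\|^2\Big)\le\eta^{-|F|/2}\le e^{\lambda|F|/2}.$$

By Markov's inequality and (4), except with probability $e^{-3\gamma m_J}$, all $F$ satisfy

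$$\tfrac{1-\eta}2\|\mathbf z^{(1)}_{F\setminus\Gamma}\|^2\le c_J(F\mid\Gamma_{J^c})+\tfrac\lambda2|F|+3\gamma m_J.\tag{13}$$

*The list.* We have $\lambda K_J\le8\gamma m_J$ and $1/(2+\epsilon)\le\frac12-2\eta$. So (8) and (12) give $\Phi(\Gamma_J)\ge(\eta-o(1))m_J$. For the maximizer $F$, (12) and (13) now yield

$$(\eta-o(1))m_J\le\Phi(F)\le\tfrac12\|\mathbf v_F\|^2-\tfrac\lambda2|F|+o(m_J).$$

It follows that $\|\mathbf v_F\|^2\ge(2\eta-o(1))m_J$ and $|F|\le m_J/\lambda$.

The sum of $m_\ell$ over the sensors whose parts are deleted is at most $|F|=o(m_J)$. Hence also $\|\mathbf v_{F^*}\|^2\ge(2\eta-o(1))m_J$. By the second estimate in (12),

$$\sum_{j\in\Gamma}w(j)\ge\|\mathbf z^{(2)}_{F^*\cap\Gamma}\|^2-\lambda K_J\ge(2\eta^2-o(1))m_J.$$

This proves (9). ∎

### 5.3. Proof of Lemma 3

An incorrect column may be tested many times. We handle this dependence by summing over the possible selection sequences.

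Let $D=(\Omega\setminus\Gamma_\ell)\times\{\ell\}$. A sequence $\sigma$ of distinct positions determines a state, with weights $w_\sigma$ and active set $J(\sigma)$. Let $\mathcal G_\sigma$ be generated by all matrix and noise entries, with the following exception. For each $(i,\ell)\in D\setminus\sigma$, omit column $i$ of $\mathbf A_\ell^{(2)}$ and coordinate $i$ of all noise vectors of that block.

For admissible $\sigma$, the residuals, the list $F^*$ and the weights outside $D$ are $\mathcal G_\sigma$-measurable. So is the event that $\sigma$ is live. On that event,

$$V_\sigma:=\sum_{j\notin D}w_\sigma(j)\ge\eta^2m_{J(\sigma)}.$$

For $j\in(F^*\cap D)\setminus\sigma$, the variable $\mathbf z^{(2)}(j)$ is standard Gaussian given $\mathcal G_\sigma$. Its weight therefore has conditional mean at most $\int_\lambda^\infty e^{-t/2}dt=2/\log^4n$. There are at most $m_\ell$ such positions. Thus, when $\sigma$ is live,

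$$\mathbb E\Big[\sum_{j\in D}\frac{w_\sigma(j)}{V_\sigma}\,\Big|\,\mathcal G_\sigma\Big]\le\rho_\sigma:=\frac{2m_\ell}{\eta^2m_{J(\sigma)}\log^4n}.\tag{14}$$

Put $\pi_\emptyset=1$. Put $\pi_{\sigma j}=0$ if $\sigma$ is not live, and otherwise

$$\pi_{\sigma j}=\pi_\sigma\,\frac{w_\sigma(j)}{V_\sigma}\exp\big(\mathbf 1\{j\in D\}-3\rho_\sigma\big).$$

By induction, $\pi_\sigma$ is $\mathcal G_\sigma$-measurable. Since $(1+e\rho)e^{-3\rho}\le1$, (14) gives $\sum_j\mathbb E\pi_{\sigma j}\le\mathbb E\pi_\sigma$. Consequently,

$$\sum_{\sigma\in\mathcal S}\mathbb E\pi_\sigma\le1\tag{15}$$

for every deterministic family $\mathcal S$ in which no sequence is a prefix of another.

Let $\mathcal S$ consist of the sequences with three properties:

- All proper prefixes are admissible.
- Each term lies at a sensor that is active for the preceding prefix.
- More than $f_\ell$ terms lie in $D$.

This family is prefix-free, and it is deterministic by (7).

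Take $\sigma\in\mathcal S$ of length $t\le n^2$, and let $\sigma_k$ be its prefix of length $k<t$. Active sets only shrink, so the last $t-k$ terms lie at sensors in $J(\sigma_k)$. Therefore

$$t-k\le1+\sum_{p\in J(\sigma_k)}(K_p+f_p)\le m_{J(\sigma_k)}.$$

By (6), for large $n$,

$$3\sum_{k<t}\rho_{\sigma_k}\le\frac{6m_\ell(1+2\log n)}{\eta^2\log^4n}\le\frac{f_\ell}2.$$

Now condition on the matrices and the noise. If all proper prefixes of $\sigma$ are live, the run begins with $\sigma=(j_1,\dots,j_t)$ with probability at most

$$\prod_{k<t}\frac{w_{\sigma_k}(j_{k+1})}{V_{\sigma_k}}\le e^{-f_\ell/2}\pi_\sigma.$$

Take expectations, sum over $\mathcal S$, and apply (15). ∎

### 5.4. Proof of Lemma 4

We give each nonzero entry an energy proportional to the information in its position.

Fix a nonempty $I$ and an ordering $\sigma$ of its sensors. Reveal $\Gamma_{I^c}$. Then reveal the positions of $\Omega\times I$ one at a time, sensor by sensor in the order $\sigma$. Let $p_j$ be the conditional probability that $j\in\Gamma$, just before $j$ is revealed. For $W\subseteq\Gamma_I$, put $\phi^\sigma(W)=-\sum_{j\in W}\log p_j$.

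Let $\Delta_I=\sqrt{(K_I+1)m_I}$, so that $K_I+1=o(\Delta_I)$ and $\Delta_I=o(m_I)$. We claim that, with probability $1-o(1)$,

$$-\sum_{j\in(\Omega\times I)\setminus\Gamma}\log(1-p_j)\le\Delta_I,\tag{16}$$

$$q_W\le e^{-\phi^\sigma(W)+\Delta_I}\quad\text{for all }W\subseteq\Gamma_I,\tag{17}$$

$$q_{\{j\}}\ge n^{-2}\quad\text{for all }j\in\Gamma_I.\tag{18}$$

Since $-(1-p)\log(1-p)\le p$, the left side of (16) has mean at most $K_I$. Markov's inequality gives (16).

For (17), condition on $\Gamma_{I^c}$ and fix $W$. Successive conditioning gives $\mathbb E[\mathbf 1\{W\subseteq\Gamma\}e^{\phi^\sigma(W)}]\le1$. So the probability that $W\subseteq\Gamma$ and $W$ violates (17) is at most $q_We^{-\Delta_I}$. We sum over $W$ and use $\sum_Wq_W\le2^{K_I}$.

Finally, (18) fails with probability at most $L/n$. Since $L$ is fixed, we may assume (16)–(18) for all $I$ and $\sigma$.

Let $\Gamma\notin\mathcal R_{2-\epsilon}$, and choose $J$ with $m_J<(2-\epsilon)h_J$. Put $t_\ell=m_\ell/2+\kappa m_J$ and $t_U=\sum_{\ell\in U}t_\ell$. Then

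$$h_J>(\tfrac12+\tfrac\epsilon4)m_J\ge t_J.$$

Choose $I\subseteq J$ maximizing $h_I-t_I$. It is nonempty because $h_\emptyset=0$.

Let $U$ be a nonempty initial segment of an ordering $\sigma$ of $I$. The chain rule, (16) and the choice of $I$ give

$$\phi^\sigma(\Gamma_U)\ge-\log q(\Gamma_U\mid\Gamma_{I^c})-\Delta_I=h_I-h_{I\setminus U}-\Delta_I\ge(1-\nu)t_U,$$

where $\nu=\Delta_I/(\kappa m_J)=o(1)$.

Given weights $\beta_\ell\ge0$, order the sensors by decreasing weight. Summation by parts gives

$$\sum_{\ell\in I}\beta_\ell\,\phi^\sigma(\Gamma_\ell)\ge(1-\nu)\sum_{\ell\in I}\beta_\ell t_\ell.$$

By the minimax theorem, some convex combination $\phi$ of the $\phi^\sigma$ satisfies $\phi(\Gamma_\ell)\ge(1-\nu)t_\ell$ for every $\ell\in I$. In particular, these $\Gamma_\ell$ are nonempty. The combination inherits (17). By (18), $\phi(\{j\})\le2\log n+\Delta_I=o(m_J)$.

For the positions $j$ of $\Gamma$ at a sensor $\ell\in I$, round the numbers

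$$1+(m_\ell-|\Gamma_\ell|)\,\phi(\{j\})/\phi(\Gamma_\ell)$$

up or down to integers, preserving their sum $m_\ell$. Take these integers as the values $\mathbf x(j)^2$, and put $\mathbf x=1$ on $\Gamma_{I^c}$. For every $W\subseteq\Gamma_I$,

$$\left|\frac{\|\mathbf x_{\ell,W_\ell}\|^2}{m_\ell}-\frac{\phi(W_\ell)}{\phi(\Gamma_\ell)}\right|\le\frac{3K_\ell}{m_\ell}=o(1).$$

Applied to single positions, this gives (H1). Since $t_\ell\le m_J$, it also gives

$$\phi(W)\ge\sum_{\ell\in I}t_\ell\frac{\|\mathbf x_{\ell,W_\ell}\|^2}{m_\ell}-o(m_J)=\tfrac12\|\mathbf x_W\|^2+\kappa m_J\alpha(W)-o(m_J).$$

Together with (17), this is (H2). ∎

### 5.5. Proof of Lemma 5

The data outside $I$ have the same law for all members of $\mathcal C$, so we treat them as internal randomness of the decoder. From now on, patterns are restricted to $I$, and $q$ is conditioned on $G$. Put $M=m_J$ and $\delta=\kappa/8$.

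We may require the decoder to read the columns of its output, since an output of more than $K_I$ positions is wrong. Let $T$ be the set of positions read, and let $k$ be the total budget of match queries in $I$. Then

$$|T|\le N=o(M),\qquad k\log(1+\tau^{-2})=o(M).$$

Call $S\subseteq\Gamma$ *critical* if $\delta\le\alpha(S)\le2\delta$. Let $\mathcal E_S$ be the event that the decoder reads all of $S$ before reading any position of $\Gamma\setminus S$. By (H1), $\alpha(\Gamma)\ge1$ and each position contributes $o(1)$ to $\alpha$. Success therefore implies $\mathcal E_S$ for some critical $S$.

*Step 1: a comparison model.* Fix $\Gamma$ and a critical $S$. Put

$$\alpha_\ell=\frac{\|\mathbf x_{\ell,S_\ell}\|^2}{m_\ell},\qquad\mathbf u_\ell=\frac{\mathbf x_\ell-\mathbf x_{\ell,S_\ell}}{\sqrt{m_\ell(1-\alpha_\ell)}},\qquad\mathbf v_\ell=\frac{\mathbf y_\ell-\mathbf A_\ell\mathbf x_{\ell,S_\ell}}{\sqrt{m_\ell(1-\alpha_\ell)}}.$$

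Each $\mathbf u_\ell$ is a unit vector. Define $\tilde P_{\Gamma,S}$ by keeping $\mathbf y_\ell$ and replacing $\mathbf A_\ell$ by $\mathbf A_\ell+\boldsymbol\zeta_\ell\mathbf u_\ell'$, where the $\boldsymbol\zeta_\ell$ are independent standard Gaussian vectors. We claim that

$$P_\Gamma(\mathcal E_S)\le(1+\tau^{-2})^{k/2}\,\tilde P_{\Gamma,S}(S\subseteq T).\tag{19}$$

Halt the decoder just before it reads a position of $\Gamma\setminus S$, and pad the run to exactly $k$ match queries. Condition on the original matrices, the internal randomness, and the components of the query noise orthogonal to the $\mathbf u_\ell$. The columns read do not involve $\boldsymbol\zeta$.

The only remaining randomness in the $i$th answer is a multiple $\omega_i$ of the relevant $\mathbf u_\ell$. Under $P_\Gamma$ we have $\omega_i=\tau g_i$. Under $\tilde P_{\Gamma,S}$ we have $\omega_i=\langle\mathbf r_i,\boldsymbol\zeta\rangle+\tau g_i$. Here the $g_i$ are independent standard Gaussian variables. The query $\mathbf r_i$ is viewed as a unit vector in $\mathbb R^{m_I}$, and it is a function of $\omega_1,\dots,\omega_{i-1}$.

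Fix $\boldsymbol\omega$ and put $\mathbf R=[\mathbf r_1\cdots\mathbf r_k]$. Integrating over $\boldsymbol\zeta$ shows that the second law has density at $\boldsymbol\omega$ equal to the $N(\mathbf 0,\tau^2\mathbf I+\mathbf R'\mathbf R)$ density at that point. This is at least $\det(\mathbf I+\tau^{-2}\mathbf R'\mathbf R)^{-1/2}$ times the $N(\mathbf 0,\tau^2\mathbf I)$ density. Hadamard's inequality bounds the determinant by $(1+\tau^{-2})^k$. This proves (19).

*Step 2: the likelihood ratio.* Let $Q$ be the law under which the $\mathbf A_\ell$ are standard Gaussian and the $\mathbf y_\ell\sim N(\mathbf 0,m_\ell\mathbf I)$ are independent of them and of each other.

Under $\tilde P_{\Gamma,S}$, the $\mathbf v_\ell$ are standard Gaussian and independent of the columns $S$. Given these variables, the other columns $\mathbf a_j$, $j=(i,\ell)$, are independent with law $N(\mathbf u(j)\mathbf v_\ell,\mathbf I)$. Define

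$$Y=\prod_{\ell\in I}(1-\alpha_\ell)^{-m_\ell/2}\exp\Big(\frac{\|\mathbf y_\ell\|^2}{2m_\ell}-\frac{\|\mathbf v_\ell\|^2}2\Big),$$

$$Z_j=\exp\Big(\mathbf u(j)\langle\mathbf a_j,\mathbf v_\ell\rangle-\tfrac12\mathbf u(j)^2\|\mathbf v_\ell\|^2\Big).$$

Then

$$D_{\Gamma,S}:=\frac{d\tilde P_{\Gamma,S}}{dQ}=Y\prod_{j\in\Gamma\setminus S}Z_j.$$

Let $\mathcal T_{\Gamma,S}$ be the event that every $W$ with $S\subseteq W\subseteq\Gamma$ satisfies

$$\log\Big(Y\prod_{j\in W\setminus S}Z_j\Big)\le\tfrac12\|\mathbf x_W\|^2+\tfrac12\kappa M\alpha(W).\tag{20}$$

We show that $\tilde P_{\Gamma,S}(\mathcal T_{\Gamma,S}^c)\le e^{-c_1M}$ for some $c_1=c_1(\epsilon,L)>0$. Put $\beta_\ell=\|\mathbf u_{\ell,W_\ell}\|^2\le1$. The left side of (20) equals

$$\sum_{\ell\in I}\Big[-\frac{m_\ell}2\log(1-\alpha_\ell)+\frac{\|\mathbf y_\ell\|^2}{2m_\ell}-\frac{1-\beta_\ell}2\|\mathbf v_\ell\|^2+\sqrt{\beta_\ell}\,\|\mathbf v_\ell\|\,g_{\ell,W}\Big],$$

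where each $g_{\ell,W}$ is standard Gaussian.

Let $\theta=\kappa\delta/(12L)$. Both $\|\mathbf y_\ell\|^2/m_\ell$ and $\|\mathbf v_\ell\|^2$ have law $\chi^2_{m_\ell}$, and there are only $e^{o(M)}$ sets $W$. By (11) and the Gaussian tail bound, except with probability $e^{-c_1M}$, these two variables are within $\theta M$ of $m_\ell$ for every $\ell$, and all $|g_{\ell,W}|\le\theta\sqrt M$. Since $\alpha_\ell\le2\delta$, the sum is then at most

$$\frac{\|\mathbf x_W\|^2}{2(1-2\delta)}+3L\theta M\le\tfrac12\|\mathbf x_W\|^2+2\delta\|\mathbf x_W\|^2+\tfrac14\kappa\delta M.$$

This implies (20), because $\|\mathbf x_W\|^2\le M\alpha(W)$ and $\alpha(W)\ge\delta$.

*Step 3: the second moment.* By (19) and Step 2, the sum in the lemma is at most

$$e^{o(M)}\big(2^{K_I}e^{-c_1M}+X\big),\tag{21}$$

where

$$X=\mathbb E_Q\sum_{\Gamma\in\mathcal C}\ \sum_{S\text{ critical}}q(\Gamma)\,\mathbf 1\{S\subseteq T\}\,\mathbf 1_{\mathcal T_{\Gamma,S}}D_{\Gamma,S}.$$

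Group the pairs $(\Gamma,S)$ by the vector $\mathbf s=\mathbf x(\Gamma)_S$, whose support is $S$. Let $B_{\mathbf s}$ be the sum of $q(\Gamma)\mathbf 1_{\mathcal T_{\Gamma,S}}D_{\Gamma,S}$ over the group.

The entries of $\mathbf s$ are nonnegative, and their squares are integers with sum at most $M$. So at most $\binom{M+N}N=e^{o(M)}$ vectors $\mathbf s$ are supported in $T$. The Cauchy–Schwarz inequality gives

$$X^2\le e^{o(M)}\sum_{\mathbf s}\mathbb E_QB_{\mathbf s}^2.\tag{22}$$

The sum on the right no longer involves the decoder.

Take $(\Gamma,S)$ and $(\bar\Gamma,S)$ in one group, and put $W=\Gamma\cap\bar\Gamma$. The two pairs have the same $Y$ and the same $\mathbf v_\ell$. Under $Q$, given the measurements and the columns $S$, factors $Z_j$ at distinct positions are independent with mean one. Also $\mathbb E_QY=1$. Since $\Gamma\setminus W$ is disjoint from $\bar\Gamma$,

$$\mathbb E_Q\Big[D_{\bar\Gamma,S}\prod_{j\in\Gamma\setminus W}Z_j\Big]=1,$$

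where the displayed factors $Z_j$ are those of $\Gamma$. By (20),

$$\mathbb E_Q\big[\mathbf 1_{\mathcal T_{\Gamma,S}}D_{\Gamma,S}D_{\bar\Gamma,S}\big]\le\exp\Big(\tfrac12\|\mathbf x_W\|^2+\tfrac12\kappa M\alpha(W)\Big),$$

with $\mathbf x$ and $\alpha$ belonging to $\Gamma$.

For given $\Gamma$ and $W$, the patterns $\bar\Gamma$ have total mass at most $q_W$. For given $\Gamma$, there are at most $3^{K_I}$ pairs $S\subseteq W\subseteq\Gamma$. By (H2) and $\alpha(W)\ge\delta$,

$$\sum_{\mathbf s}\mathbb E_QB_{\mathbf s}^2\le3^{K_I}\exp\big(-\tfrac12\kappa\delta M+o(M)\big).$$

Since $K_I=o(M)$, substituting into (22) and (21) proves the lemma. ∎
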